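\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\title{\textbf{Minimal Pareto Z-eigenvalue localization sets from sign patterns and row sums with applications}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Shao, Zhang and Song bounded the Pareto Z-eigenvalues of a tensor of order $m$ by the largest geometric mean of the $m$ row sums that meet at a nonzero entry. We determine how far this can be improved when only the sign pattern and upper bounds on the signed row sums are used. For a symmetric pattern we find the smallest localization set in closed form. If the tensor is also known to be symmetric, we give a greedy bound that is optimal within a factor $1.1(m-1)^{(m-1)/2}$ in every dimension. For arbitrary patterns and each fixed $m\ge3$, it is NP-hard to approximate the smallest set within any constant factor. Applications to copositivity and to the $p$-spectral radius of $m$-uniform hypergraphs, $1\le p\le m$, are given.

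\section{Introduction}

Write $[n]=\{1,\ldots,n\}$, and let $\R^{[m,n]}$ be the space of real tensors $\cC=(c_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n$. A tensor is symmetric if permuting the indices of an entry never changes its value. Its sign pattern is symmetric if this never changes the sign. For $x\in\R^n$ put
\[
(\cC x^{m-1})_i=\sum_{i_2,\ldots,i_m}c_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \cC x^m=x^\top(\cC x^{m-1}).
\]
Let $[\cC]_+$ and $[\cC]_-$ be the entrywise positive and negative parts, so that $\cC=[\cC]_+-[\cC]_-$. Let $R_i(\cC)_\pm$ be the sum of the entries of $[\cC]_\pm$ in row $i$, that is, with first index $i$. Pareto Z-eigenvalues originate in \cite{SQ}. We use the sign convention of \cite{SZS}.

\begin{definition}
A number $\lambda\in\R$ is a Pareto Z-eigenvalue of $\cC$ if some $x\ge0$ with $x^\top x=1$ satisfies $\lambda x-\cC x^{m-1}\ge0$ and $x^\top(\lambda x-\cC x^{m-1})=0$. These numbers form the set $\sigma(\cC)$.
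\end{definition}

Localization sets of Ger\v sgorin, Brauer and Brualdi type have been developed for Z-eigenvalues \cite{WZC,Zhao,Yao}, for Pareto Z-eigenvalues \cite{Yang,SZS}, and for complementarity eigenvalues of matrices \cite{SDS}. The basic one \cite{Yang} is the interval $\Omega(\cC)=\{\lambda:|\lambda|\le\max_{i,\pm}R_i(\cC)_\pm\}$. Shao, Zhang and Song reduced it by taking the positions of the nonzero entries into account.

\begin{theorem}[{\cite[Theorems 2.3 and 2.4]{SZS}}]\label{old}
If $\cC\in\R^{[m,n]}$ has no zero row, then $\sigma(\cC)\subseteq\cF(\cC)\subseteq\Omega(\cC)$, where
\[
\cF(\cC)=\bigcup_{c_{i_1\cdots i_m}\ne0}\Big\{\lambda\in\R:|\lambda|\le\prod_{l=1}^m\max\{R_{i_l}(\cC)_+,R_{i_l}(\cC)_-\}^{1/m}\Big\}.
\]
\end{theorem}

Products of this kind appear earlier in the Brauer-type sets of Bu et al.\ \cite{Bu}. To measure the room left by Theorem \ref{old}, we collect the eigenvalues of all tensors that are compatible with its data. This follows the idea of the minimal Ger\v sgorin set \cite{Varga,LL}, which instead keeps the diagonal and the moduli of all other entries.

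\begin{definition}
Let $\cK(\cC)$ consist of the tensors $\cD$ such that each nonzero entry of $\cD$ has the sign of the corresponding entry of $\cC$, and $R_i(\cD)_\pm\le R_i(\cC)_\pm$ for all $i$. Let $\cK_s(\cC)$ consist of its symmetric members. The minimal localization sets are
\[
\cM(\cC)=\bigcup_{\cD\in\cK(\cC)}\sigma(\cD),\qquad \cM_s(\cC)=\bigcup_{\cD\in\cK_s(\cC)}\sigma(\cD),
\]
the second being defined for symmetric $\cC$.
\end{definition}

Suppose that a localization set is determined by the pattern and the signed row sums, and does not shrink when they grow. Then it contains $\cM(\cC)$ if it is valid for all tensors, and $\cM_s(\cC)$ if it is valid for symmetric tensors. Bounds that read individual entries are not subject to this restriction. We prove three results.
\begin{enumerate}
\item An explicit interval inside $\cF(\cC)$ contains $\cM(\cC)$, and equals it whenever the sign pattern is symmetric (Theorems \ref{exact} and \ref{compare}). Up to a factor depending only on $m$, the geometric mean of all $m$ row sums is replaced by that of the \emph{two smallest}.
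\item For symmetric $\cC$, a greedy computation gives the endpoints of $\cM_s(\cC)$ within a factor $1.1(m-1)^{(m-1)/2}$, which is $2.2$ for $m=3$. The constant in the resulting upper bound is best possible (Theorem \ref{sym}).
\item For arbitrary patterns and fixed $m\ge3$, no polynomial-time algorithm approximates $\cM(\cC)$ within a constant factor unless $\mathrm P=\mathrm{NP}$ (Theorem \ref{hard}). For matrices, $\cM(\cC)$ is given by Brualdi's cycle products \cite{Brualdi}.
\end{enumerate}
Each of the first two results can improve the preceding bound by a power of $n$ (Example 2).

Section 2 contains these theorems and the examples. Section 3 treats copositivity and hypergraphs, and Section 4 concludes.

We finish with notation. The norm $\|\cdot\|$ is Euclidean, and a maximum over the empty set is $0$. For a tuple or multiset $e$ of indices, $\mu_j(e)$ is the multiplicity of $j$ in $e$, and $x^e=\prod_jx_j^{\mu_j(e)}$. For a nonnegative tensor $\cA$, we write $R_i$ for its row sums and $E(\cA)$ for the set of positions of its positive entries.

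\section{Minimal Pareto Z-eigenvalue localization sets}

We begin with one known result and two lemmas. An instance of \emph{Label Cover} consists of a bipartite graph without isolated vertices, a label set $[q]$, and a set of allowed pairs of labels for each edge. The $s$-gap problem is to distinguish instances in which some labeling of the vertices satisfies all edges from instances in which every labeling satisfies at most a fraction $s$ of them.

\begin{lemma}[\cite{ALMSS,Raz}]\label{lc}
For every $s>0$ there is a $q$ for which the $s$-gap problem is NP-hard.
\end{lemma}

For a nonnegative tensor $\cA$, let $\Lambda(\cA)$ be the largest $\lambda\ge0$ for which some unit vector $x\ge0$ satisfies
\begin{equation}\label{row}
\lambda x_i\le R_i\max\{x_{i_2}\cdots x_{i_m}:(i,i_2,\ldots,i_m)\in E(\cA)\}\qquad(i\in[n]).
\end{equation}
It exists by compactness. If $\cA$ is also symmetric, put
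\[
\Lambda_s(\cA)=\max\{\cB x^m:\cB\in\cK_s(\cA),\ x\ge0,\ \|x\|=1\}.
\]

\begin{lemma}\label{var}
For every $\cC$ we have $\cM(\cC)=[-\Lambda([\cC]_-),\Lambda([\cC]_+)]$. For symmetric $\cC$ we have $\cM_s(\cC)=[-\Lambda_s([\cC]_-),\Lambda_s([\cC]_+)]$.
\end{lemma}

\begin{proof}
Let $(\lambda,x)$ be a Pareto Z-eigenpair of $\cD\in\cK(\cC)$. Then $\lambda x_i=(\cD x^{m-1})_i$ whenever $x_i>0$. If $\lambda>0$, this gives $\lambda x\le[\cD]_+x^{m-1}$, so \eqref{row} holds for $[\cC]_+$. If $\lambda<0$, it gives \eqref{row} for $[\cC]_-$ and $|\lambda|$.

Conversely, let $\lambda>0$ and $x$ satisfy \eqref{row} for $\cA=[\cC]_\pm$. In each row $i$ with $x_i>0$, choose a position attaining the maximum and place there the entry $\pm\lambda x_i/(x_{i_2}\cdots x_{i_m})$. Set all other entries to zero. The resulting $\cD$ lies in $\cK(\cC)$, and $\cD x^{m-1}=\pm\lambda x$. The zero tensor supplies the eigenvalue $0$.

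For $\cD\in\cK_s(\cC)$, the eigenvalue $\lambda=\cD x^m$ lies between $-[\cD]_-x^m$ and $[\cD]_+x^m$. Conversely, let $\cB$ and $x$ attain $\lambda=\Lambda_s([\cC]_\pm)$. The Karush--Kuhn--Tucker conditions give $\cB x^{m-1}\le\lambda x$, with equality where $x_i>0$. Since $\cB x^{m-1}\ge0$, equality holds everywhere. Thus $\pm t\lambda\in\sigma(\pm t\cB)$ for $0\le t\le1$.
\end{proof}

Fix $e=(i_1,\ldots,i_m)\in E(\cA)$. Let $J$ be its set of distinct indices, and write $\mu_j=\mu_j(e)$. Put $\varphi(e)=0$ if $R_j=0$ for some $j\in J$. Otherwise put $\varphi(e)=\sqrt{R_{i_1}R_{i_2}}$ if $m=2$. If $m\ge3$, sort the $m$ numbers $R_{i_l}/\mu_{i_l}$ as $a_1\le\cdots\le a_m$ and put
\begin{equation}\label{phi}
\tau=\min_{3\le k\le m}\frac{a_1+\cdots+a_k}{k-2},\qquad
\varphi(e)=\frac{\prod_{j\in J}\min\{R_j,\mu_j\tau\}^{\mu_j/2}}{((m-2)\tau)^{(m-2)/2}}.
\end{equation}
For $m=3$ this reads $\varphi(e)^2=R_{i_1}R_{i_2}R_{i_3}/\sum_{j\in J}R_j$. Finally, let
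\[
\Phi(\cA)=\max_{e\in E(\cA)}\varphi(e).
\]

\begin{lemma}\label{water}
If $R_j>0$ for all $j\in J$, then $\varphi(e)$ is the maximum of
\[
g(t)=\prod_{j\in J}t_j^{\mu_j/2}\Big(\sum_{j\in J}t_j\Big)^{-(m-2)/2}
\qquad\text{over }0<t_j\le R_j\ (j\in J).
\]
\end{lemma}

\begin{proof}
The case $m=2$ is clear. For $m\ge3$ let $t_j^*=\min\{R_j,\mu_j\tau\}$. By the definition of $\tau$,
\[
\sum_{j\in J}t_j^*=\sum_{l=1}^m\min\{a_l,\tau\}=\min_{0\le k\le m}\big(a_1+\cdots+a_k+(m-k)\tau\big)=(m-2)\tau.
\]
Hence $g(t^*)=\varphi(e)$. The function $\log g$ is concave in the variables $\log t_j$. Its partial derivative with respect to $\log t_j$ at $t^*$ is $(\mu_j-t_j^*/\tau)/2$. This is nonnegative, and it vanishes unless $t_j^*=R_j$. So $t^*$ is a maximizer.
\end{proof}

\begin{theorem}\label{exact}
For every $\cC\in\R^{[m,n]}$,
\[
\sigma(\cC)\subseteq\cM(\cC)\subseteq\big[-\Phi([\cC]_-),\ \Phi([\cC]_+)\big].
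\]
If the sign pattern of $\cC$ is symmetric, the second inclusion is an equality.
\end{theorem}

\begin{proof}
By Lemma \ref{var}, it suffices to compare $\Lambda(\cA)$ with $\Phi(\cA)$ for nonnegative $\cA$. Let $\lambda>0$ and $x$ satisfy \eqref{row}. As in the proof of Theorem \ref{old} in \cite{SZS}, choose $e\in E(\cA)$ for which $\pi=x^e$ is largest. Multiplying \eqref{row} by $x_i$ gives $\lambda x_i^2\le R_i\pi$ for all $i$, so $\pi>0$. For $j\in J$ put $t_j=\lambda x_j^2/\pi$. Then $0<t_j\le R_j$ and $\sum_{j\in J}t_j\le\lambda/\pi$. Therefore
\[
\prod_{j\in J}t_j^{\mu_j/2}=\lambda\Big(\frac\lambda\pi\Big)^{(m-2)/2}\ge\lambda\Big(\sum_{j\in J}t_j\Big)^{(m-2)/2},
\]
and Lemma \ref{water} gives $\lambda\le\varphi(e)$.

Now suppose that $E(\cA)$ is invariant under permutations. Take $e\in E(\cA)$ and a maximizer $t$ of $g$, and let $T=\sum_{j\in J}t_j$. Put $x_j=\sqrt{t_j/T}$ on $J$ and $x_j=0$ elsewhere. Then $\|x\|=1$ and $x^e=\varphi(e)/T$, so
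\begin{equation}\label{attain}
\varphi(e)\,x_j=t_j\,x^e/x_j\qquad(j\in J).
\end{equation}
Each $j\in J$ is the first index of a rearrangement of $e$, and this rearrangement lies in $E(\cA)$. Hence \eqref{row} holds with $\lambda=\varphi(e)$.
\end{proof}

The next theorem compares this interval with $\cF(\cC)$. It also shows that no other formula in the row sums at one entry does better, even if it is not monotone.

\begin{theorem}\label{compare}
{\rm(1)} Let $r_1\le r_2$ be the two smallest terms of the list $R_{i_1},\ldots,R_{i_m}$. Then
\[
m^{1-m/2}\sqrt{r_1r_2}\le\varphi(e)\le\sqrt{r_1r_2}.
\]
Consequently $[-\Phi([\cC]_-),\Phi([\cC]_+)]\subseteq\cF(\cC)$ for every $\cC\ne0$.

{\rm(2)} Let $\psi(e)$ depend only on the multiset of pairs $(\mu_j,R_j)$, $j\in J$. Suppose that $\max_{e\in E(\cA)}\psi(e)$ bounds the positive Pareto Z-eigenvalues of every nonnegative tensor $\cA$ of order $m$. Then $\psi\ge\varphi$ whenever all the $R_j$ are positive.
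\end{theorem}

\begin{proof}
(1) We may assume that $r_1>0$. In the product $\prod_lt_{i_l}$, bound two factors by $r_1$ and $r_2$, and each of the others by $\sum_jt_j$. This gives the upper bound. For the lower bound take $t_j=\min\{R_j,r_2\}$. The inclusion follows since $\sqrt{r_1r_2}\le\prod_lR_{i_l}^{1/m}$.

(2) Given the pairs $(\mu_j,R_j)$, let $t$ maximize $g$. We use the index set $J$ together with a primed copy of it. For $j\in J$, let $e^j$ be a rearrangement of $e$ beginning with $j$. Place $t_j$ at $e^j$, and $R_j$ at the fully primed copy of $e^j$. Place $R_j-t_j$ at the position obtained from $e^j$ by priming all indices other than $j$. If $|J|=1$, then $t_j=R_j$ and this last entry is omitted.

Rows $j$ and $j'$ both have sum $R_j$, so every nonzero entry has the prescribed pairs. By \eqref{attain}, the vector with coordinates $\sqrt{t_j/T}$ on $J$ and $0$ on its copy is an eigenvector for $\varphi(e)$.
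\end{proof}

The extremal tensors above need not be symmetric, and symmetry of the entries allows a further gain. Let $\cA$ be symmetric and nonnegative. We regard the elements of $E(\cA)$ as multisets and call them edges. The tensors $\cB\in\cK_s(\cA)$ correspond to the weights $w_e\ge0$ on the edges such that
\begin{equation}\label{weights}
\cB x^m=m\sum_ew_ex^e,\qquad \sum_e\mu_i(e)w_e\le R_i\quad(i\in[n]).
\end{equation}
Indeed, $\cB x^{m-1}$ is the gradient of $\sum_ew_ex^e$, and its value at $(1,\ldots,1)$ is the vector of row sums of $\cB$.

For a multiset $f$ of $m-1$ indices contained in an edge, let $L(f)=\{j:f+j\in E(\cA)\}$, where $f+j$ is $f$ with $j$ added. Put $r_f=\min_{i\in f}R_i$ and $\rho_j=\min\{R_j,r_f\}$. Define
\begin{equation}\label{beta}
\beta_f^2=\max\Big\{\sum_{j\in L(f)}\rho_ju_j:\ 0\le u_j\le\rho_j,\ \sum_{j\in L(f)}u_j\le r_f\Big\},\qquad\beta(\cA)=\max_f\beta_f.
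\end{equation}
A maximizer is found greedily: take the $\rho_j$ in decreasing order and set $u_j=\rho_j$ until the total $r_f$ is reached, with at most one partial term. For a graph, $\beta_f^2$ is at most the sum of the degrees of the neighbors of a vertex. That sum appears in the spectral bound of Favaron, Mah\'eo and Sacl\'e \cite{FMS}.

\begin{theorem}\label{sym}
Let $\kappa_m=\big((m-1)^{m-1}/m^{m-2}\big)^{1/2}$. For every symmetric nonnegative $\cA\in\R^{[m,n]}$,
\begin{equation}\label{two}
0.91\,m^{1-m/2}\beta(\cA)\le\Lambda_s(\cA)\le\kappa_m\beta(\cA),
\end{equation}
and $\kappa_m$ cannot be decreased. Hence every symmetric $\cC$ satisfies
\[
\sigma(\cC)\subseteq\cM_s(\cC)\subseteq\big[-\kappa_m\beta([\cC]_-),\ \kappa_m\beta([\cC]_+)\big].
\]
Each endpoint of this interval is within a factor $1.1(m-1)^{(m-1)/2}$ of the corresponding endpoint of $\cM_s(\cC)$.
\end{theorem}

\begin{proof}
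Assume that $\cA\ne0$, and write $\beta=\beta(\cA)$. Bernoulli's inequality gives $\kappa_m\ge1$. The arithmetic-geometric mean inequality gives
\begin{equation}\label{amgm}
\sqrt{ab^{m-1}}\le\frac{\kappa_m}m(a+b)^{m/2}\qquad(a,b\ge0).
\end{equation}

\emph{Upper bound.} Call an index $j$ light if $R_j\le\beta$, and heavy otherwise. Every edge $e$ contains a light index. Indeed, let $j\in e$ have the smallest row sum and write $e=f+j$. Then $\rho_j=R_j$, and the choice $u_j=R_j$ in \eqref{beta} shows that $\beta_f\ge R_j$.

Fix weights as in \eqref{weights} and a unit vector $x\ge0$. Let $\ell$ and $h=1-\ell$ be the sums of $x_j^2$ over the light and the heavy indices. Call an edge simple if it has exactly one light index, counted with multiplicity. For light $j$, define $\theta_j\in[0,1]$ so that $\theta_jR_j$ is the total weight of the simple edges containing $j$. Put
\[
\ell_1=\sum_{j\text{ light}}\theta_jx_j^2,\qquad\ell_2=\ell-\ell_1.
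\]

Suppose that $f$ has only heavy indices. Then each $j\in L(f)$ is light, so $\rho_j=R_j$. By \eqref{weights}, $u_j=w_{f+j}$ is feasible in \eqref{beta}. Thus $\sum_jR_jw_{f+j}\le\beta^2$. Summing over such $f$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{simple}
\sum_{e\text{ simple}}w_ex^e\le\Big(\sum_{f,j}\frac{w_{f+j}x_j^2}{R_j}\Big)^{1/2}\Big(\sum_f(x^f)^2\sum_jR_jw_{f+j}\Big)^{1/2}\le\beta\sqrt{\ell_1h^{m-1}}.
\end{equation}

Next let $e$ have $k\ge2$ light indices, counted with multiplicity. The mean $\xi=k^{-1}\sum_{j\text{ light}}\mu_j(e)x_j^2$ is at most $\ell$. The product of the light coordinates in $x^e$ is at most $\xi^{k/2}\le\xi\,\ell^{(k-2)/2}$. Hence
\[
x^e\le\eta_k\sum_{j\text{ light}}\mu_j(e)x_j^2,\qquad\text{where }\eta_k=\frac{h^{(m-k)/2}\ell^{(k-2)/2}}k.
\]
If $h\ell>0$, then $\log\eta_k$ is convex in $k$, so $\eta_k\le\max\{\eta_2,\eta_m\}$. By continuity this also holds when $h\ell=0$. The edges that are not simple contribute at most $(1-\theta_j)R_j\le(1-\theta_j)\beta$ to the row sum of a light index $j$. Therefore
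\begin{equation}\label{multi}
\sum_{e\text{ not simple}}w_ex^e\le\beta\ell_2\max\{\eta_2,\eta_m\}.
\end{equation}
By \eqref{simple} and \eqref{multi}, it remains to prove that
\[
Q_k:=\sqrt{\ell_1h^{m-1}}+\ell_2\eta_k\le\kappa_m/m\qquad\text{for }k=2\text{ and }k=m.
\]

{\bf Case I.} Let $k=m$. Since $\ell_1+h=1-\ell_2$ and $\eta_m\le1/m$, inequality \eqref{amgm} gives $mQ_m\le\kappa_m(1-\ell_2)+\ell_2\le\kappa_m$.

{\bf Case II.} Let $k=2$, so that $Q_2=h^{(m-2)/2}(\sqrt{\ell_1h}+\ell_2/2)$. Suppose that $h\ge1/2$. Then $\ell\le h$, so the function $t\mapsto\sqrt{th}$ has derivative at least $1/2$ on $(0,\ell]$. Hence $Q_2\le\sqrt{\ell h^{m-1}}\le\kappa_m/m$. Suppose instead that $h<1/2$. Then $\sqrt{\ell_1h}+\ell_2/2\le(\ell_1+h+\ell_2)/2=1/2$, so $Q_2\le2^{-m/2}$. This is at most $\kappa_m/m$ by \eqref{amgm} with $a=b=1/2$.

\emph{Sharpness.} Take $\cA x^m=mx_0^{m-1}(x_1+\cdots+x_N)$. Then $R_0=(m-1)N$ and $R_j=1$ for $j\ge1$, so $\beta=\sqrt N$. At $x_0^2=(m-1)/m$ and $x_j^2=1/(mN)$, the form has the value $\kappa_m\sqrt N$.

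\emph{Lower bound.} Choose $f$ with $\beta_f=\beta$, and note that $\beta\le r_f$. We use the fact that $\mu^{\mu/2-1}\ge1$ for every positive integer $\mu$.

Suppose first that some $j\in L(f)$ belongs to $f$. Let $e=f+j$ and $\mu=\max_i\mu_i(e)$. Give $e$ the weight $r_f/\mu$ and all other edges the weight $0$, and put $x_i^2=\mu_i(e)/m$. Then \eqref{weights} holds, and
\[
\cB x^m\ge m^{1-m/2}\mu^{\mu/2-1}r_f\ge m^{1-m/2}\beta.
\]

Otherwise, let $u$ be the greedy maximizer in \eqref{beta}, and let $\mu=\max_i\mu_i(f)$. Give $f+j$ the weight $u_j/\mu$ for $j\in L(f)$, and all other edges the weight $0$. Put $x_i^2=\mu_i(f)/m$ for $i\in f$, and $x_j=u_j/(\sqrt m\|u\|)$ for $j\in L(f)$. Again \eqref{weights} holds, and $\cB x^m\ge m^{1-m/2}\|u\|$.

If $u$ has no partial term, then $\|u\|=\beta$. Otherwise let the partial term be $u_j=\theta\rho_j$, and let $S$ be the sum of the squares of the full terms. The first greedy term is full, so $S\ge\rho_j^2$. Thus
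\[
\frac{\|u\|^2}{\beta^2}=\frac{S+\theta^2\rho_j^2}{S+\theta\rho_j^2}\ge\frac{1+\theta^2}{1+\theta}\ge2\sqrt2-2>0.91^2.
\]
This proves \eqref{two}. The remaining assertions follow from Lemma \ref{var}, because $\kappa_mm^{m/2-1}=(m-1)^{(m-1)/2}$ and $1/0.91<1.1$.
\end{proof}

We turn to arbitrary patterns. For $m=2$, following maximizing positions in \eqref{row} leads to a cycle, and each cycle supports a solution. So $\Lambda(\cA)$ is the largest geometric mean of the row sums along a cycle of the digraph of $\cA$, loops included. This is a bound of Brualdi's type \cite{Brualdi}, and Karp's algorithm \cite{Karp} finds an optimal cycle in polynomial time. The situation changes at order three.

\begin{theorem}\label{hard}
Fix $m\ge3$ and $\gamma\ge1$. Given a nonnegative rational tensor $\cA$ of order $m$, for which $\cM(\cA)=[0,\Lambda(\cA)]$, it is NP-hard to find a number $U$ with $\Lambda(\cA)\le U\le\gamma\Lambda(\cA)$.
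\end{theorem}

\begin{proof}
The substitution $y=\lambda^{-1/(m-2)}x$ in \eqref{row} shows that $\Lambda(\cA)$ is the maximum of $\|y\|^{-(m-2)}$ over the nonzero $y\ge0$ with
\begin{equation}\label{y}
y_i\le R_i\max\{y_{i_2}\cdots y_{i_m}:(i,i_2,\ldots,i_m)\in E(\cA)\}\qquad(i\in[n]).
\end{equation}

\emph{Construction.} Take an instance of the $s$-gap problem with $N\ge2$ edges. Put $d=m-1\ge2$, and let $L$ be the least power of $d$ with $L\ge N$. Form the complete $d$-ary tree with $L$ leaves and root $o$. Assign an edge $u_gv_g$ of the instance to each leaf $g$, using every edge at least once and at most $2L/N$ times.

The indices of $\cA$ are the nodes of the tree and the pairs $(v,a)$ of a vertex and a label. The set $E(\cA)$ consists of the following positions:
\begin{itemize}
\item $(g,g_1,\ldots,g_d)$, for each inner node $g$ with children $g_1,\ldots,g_d$;
\item $(g,(u_g,a),\ldots,(u_g,a),(v_g,b))$, with $(u_g,a)$ repeated $m-2$ times, for each leaf $g$ and each pair $(a,b)$ allowed on $u_gv_g$;
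\item $((v,a),o,\ldots,o)$, for each pair $(v,a)$.
\end{itemize}
For a vertex $v$ put
\[
\omega_v=\frac{(m-2)\,|\{g:u_g=v\}|+|\{g:v_g=v\}|}{dL}.
\]
These numbers are positive and sum to $1$. Choose a power of two $c_v$ with $\omega_v\le c_v^2<4\omega_v$. Give the index $(v,a)$ the scale $c_{(v,a)}=c_v$. Give each node $g$ the scale $c_g=1/W$, where $W$ is the number of nodes.

The product $c_{i_2}\cdots c_{i_m}$ is the same for all positions in a row $i$. Fill these positions with equal entries of total $R_i=c_i/(c_{i_2}\cdots c_{i_m})$. The construction takes polynomial time. In the variables $z_i=y_i/c_i$, the system \eqref{y} becomes
\begin{equation}\label{z}
z_i\le\max\{z_{i_2}\cdots z_{i_m}:(i,i_2,\ldots,i_m)\in E(\cA)\}.
\end{equation}

{\bf Case I.} Some labeling satisfies all edges. Put $z_i=1$ at all nodes and at the pairs $(v,a)$ used by the labeling, and $z_i=0$ elsewhere. Then \eqref{z} holds and $\|y\|^2\le1/W+4\le5$. Hence $\Lambda(\cA)\ge5^{-(m-2)/2}$.

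{\bf Case II.} Every labeling satisfies at most a fraction $s$ of the edges. Let $z\ge0$ be a nonzero solution of \eqref{z}, and let $Z=\max_{v,a}z_{(v,a)}$. Then $Z>0$, since otherwise $z$ would also vanish on the tree. The rows of the pairs give $Z\le z_o^d$. The rows of the nodes give allowed pairs $(a_g,b_g)$ such that
\[
z_o\le\Pi:=\prod_{g\text{ leaf}}z_{(u_g,a_g)}^{m-2}\,z_{(v_g,b_g)}\le Z^{dL}.
\]
So $Z\le\Pi^d\le Z^{d^2L}$. This forces $Z\ge1$, and hence $\Pi\ge1$.

Put $S_v=\sum_az_{(v,a)}^2$, which is positive because $\Pi>0$, and put $p_v(a)=z_{(v,a)}^2/S_v$. Label the vertices independently according to the distributions $p_v$. The edge of the leaf $g$ is satisfied with probability at least $p_{u_g}(a_g)p_{v_g}(b_g)$. Every labeling satisfies the edges of at most $2sL$ leaves, so
\[
\sum_gp_{u_g}(a_g)p_{v_g}(b_g)\le2sL.
\]
Also $\sum_v\omega_vS_v\le\sum_vc_v^2S_v\le\|y\|^2$. Since $p_v\le1$ and $m\ge3$, two applications of the arithmetic-geometric mean inequality give
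\[
1\le\Pi^2\le\Big(\prod_vS_v^{\omega_v}\Big)^{dL}\prod_gp_{u_g}(a_g)p_{v_g}(b_g)\le\|y\|^{2dL}(2s)^L.
\]
Hence $\Lambda(\cA)\le(2s)^{(m-2)/(2d)}$.

Choose $s$ so small that $\gamma(2s)^{(m-2)/(2d)}<5^{-(m-2)/2}$. Then $U$ distinguishes the two cases, and Lemma \ref{lc} applies.
\end{proof}

\noindent{\bf Example 1.} The tensor in Example 1 of \cite{SZS} has the nonzero entries
\[
c_{111}=c_{131}=c_{133}=c_{232}=c_{311}=c_{323}=1,\quad c_{222}=2,\quad c_{322}=3,\quad c_{112}=c_{211}=-1.
\]
Its positive row sums are $3,3,5$ and its negative row sums are $1,1,0$. Theorem \ref{exact} gives
\[
\sigma(\cC)\subseteq\big[-1/\sqrt2,\ \sqrt{75/8}\,\big]\approx[-0.707,\ 3.062],
\]
whereas $\cF(\cC)\approx[-4.217,\ 4.217]$. We do not compare with the set $\mathcal O(\cC)$ of \cite[Theorem 2.1]{SZS}, because that inclusion fails as stated. If $n=2$ and $c_{1\cdots1}=1$ is the only nonzero entry, then $1\in\sigma(\cC)$ but $\mathcal O(\cC)=\{0\}$.

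\medskip
\noindent{\bf Example 2.} Let $G$ be a graph with at least one edge and with clique number $\omega$. Add a new index $b_{uv}$ for each edge $uv$, and define a symmetric tensor by
\[
\cA x^3=3\sum_{uv\in G}x_ux_vx_{b_{uv}}.
\]
The new indices have row sum $1$. So $\beta(\cA)=1$, and all weights in \eqref{weights} are at most $1$. The Cauchy--Schwarz inequality and the Motzkin--Straus theorem \cite{MS} give
\[
\Lambda_s(\cA)=\sqrt{\tfrac23(1-1/\omega)}.
\]
This is Nesterov's reduction (see \cite{HL}). It shows that the exact value of $\Lambda_s$ is NP-hard to compute for $m=3$. For $G=K_{k,k}$ we have $n=k^2+2k$, and the upper endpoints are as follows.
\[
\begin{array}{ccccc}
\hline
\Omega(\cA)&\cF(\cA)&\text{Theorem \ref{exact}}&\text{Theorem \ref{sym}}&\sigma(\cA)\\ \hline
k&k^{2/3}&k/\sqrt{2k+1}&2/\sqrt3&1/\sqrt3\\ \hline
\end{array}
\]

\section{Applications}

\subsection{A copositivity criterion and its limit}

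Let $\cC$ be symmetric and $a\in\R$, and consider $V_\cC(x)=a\|x\|^m+\cC x^m$. For even $m$, nonnegativity of $V_\cC$ on $\R^n_+$ is the copositivity of the associated tensor. For $m=4$, the form $V_\cC$ is a rotation-invariant quartic potential with an anisotropic perturbation.

\begin{corollary}
{\rm(1)} If $a\ge\min\{\Phi([\cC]_-),\kappa_m\beta([\cC]_-)\}$, then $V_\cC\ge0$ on $\R_+^n$. If the inequality is strict, then $V_\cC>0$ on $\R_+^n\setminus\{0\}$.

{\rm(2)} If $a<0.91\,m^{1-m/2}\beta([\cC]_-)$, then $V_\cD$ takes a negative value on $\R^n_+$ for some $\cD\in\cK_s(\cC)$.
\end{corollary}

\begin{proof}
The minimum of $\cD x^m$ over $\cD\in\cK_s(\cC)$ and unit vectors $x\ge0$ is $-\Lambda_s([\cC]_-)$. Since $\cM_s\subseteq\cM$, Theorems \ref{exact} and \ref{sym} give both statements.
\end{proof}

This criterion gives no credit to positive off-diagonal entries. The criterion of \cite[Theorem 3.1]{SZS} does give such credit, but it fails as stated. The matrix with rows $(1,-2,2)$, $(-2,1,2)$ and $(2,2,1)$ satisfies its hypothesis, yet its quadratic form equals $-2$ at $(1,1,0)$.

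\subsection{The $p$-spectral radius of uniform hypergraphs}

For an $m$-uniform hypergraph $H$ and $p\ge1$, let
\[
\lambda^{(p)}(H)=\max_{\|x\|_p=1}m\sum_{e\in H}x^e.
\]
For $p=2$ this is the largest Pareto Z-eigenvalue of the adjacency tensor, whose row sums are the degrees. Nikiforov \cite{Nik} bounded $\lambda^{(p)}$ in terms of the maximum degree. For $p>m$, Liu and Lu \cite[Corollary 3.1]{LiuLu} used the product of all degrees in an edge. For $p\le m$, the method of Theorem \ref{exact} needs only the $\lceil p\rceil$ smallest. The case $m=p=2$ is the bound of Berman and Zhang \cite{BZ}.

\begin{theorem}
Let $1\le p\le m$ and $k=\lfloor p\rfloor$, and let $d_1(e)\le\cdots\le d_m(e)$ be the degrees of the vertices of an edge $e$. Then
\[
\lambda^{(p)}(H)\le m^{1-m/p}\max_{e\in H}\big(d_1(e)\cdots d_k(e)\,d_{k+1}(e)^{p-k}\big)^{1/p},
\]
where the last factor is omitted if $p=m$. Equality holds for every complete $m$-partite hypergraph in which at least $m-k$ parts are single vertices.
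\end{theorem}

\begin{proof}
Assume that $H$ has an edge, and let $x\ge0$ attain $\lambda=\lambda^{(p)}(H)>0$. The Lagrange conditions give
\[
\lambda x_i^p=\sum_{e\ni i}x^e\le\sum_ex^e=\lambda/m,
\]
so $x_i\le m^{-1/p}$ for all $i$. Let $e=\{i_1,\ldots,i_m\}$ maximize $x^e$, with its vertices listed by increasing degree. Then $\lambda x_{i_l}^p\le d_l(e)x^e$ for each $l$. Raise this inequality to the power $\theta_l$, where $\theta_l=1/p$ for $l\le k$, $\theta_{k+1}=(p-k)/p$, and $\theta_l=0$ otherwise. The exponents sum to $1$, so multiplication gives
\[
\lambda\le\prod_ld_l(e)^{\theta_l}\prod_lx_{i_l}^{1-p\theta_l}\le m^{-(m-p)/p}\prod_ld_l(e)^{\theta_l}.
\]
In the complete $m$-partite case, let the parts have sizes $n_1\ge\cdots\ge n_m$, and let $N=n_1\cdots n_k$ be the number of edges. Then $d_l(e)=N/n_l$, and the bound equals $m^{1-m/p}N^{1-1/p}$. It is attained by taking $x_i^p=1/(mn_l)$ on the $l$th part.
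\end{proof}

\section{Conclusion}

The sign pattern and the signed row sums give much more than Theorem \ref{old} extracts from them. For symmetric patterns, the best set they give is the interval of Theorem \ref{exact}. For symmetric tensors, Theorem \ref{sym} reaches the best set within a factor independent of the dimension. For arbitrary patterns of order $m\ge3$, no polynomial-time rule achieves a constant factor unless $\mathrm P=\mathrm{NP}$. We leave open whether $\Lambda_s$ can be approximated in polynomial time within every factor $1+\varepsilon$.

\begin{thebibliography}{99}
\small
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501--555.
\bibitem{BZ} A. Berman, X.-D. Zhang, On the spectral radius of graphs with cut vertices, J. Combin. Theory Ser. B 83 (2001) 233--240.
\bibitem{Brualdi} R. A. Brualdi, Matrices, eigenvalues, and directed graphs, Linear Multilinear Algebra 11 (1982) 143--165.
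\bibitem{Bu} C. Bu, X. Jin, H. Li, C. Deng, Brauer-type eigenvalue inclusion sets and the spectral radius of tensors, Linear Algebra Appl. 512 (2017) 234--248.
\bibitem{FMS} O. Favaron, M. Mah\'eo, J.-F. Sacl\'e, Some eigenvalue properties in graphs (conjectures of Graffiti II), Discrete Math. 111 (1993) 197--220.
\bibitem{HL} C. J. Hillar, L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013), Article 45.
\bibitem{Karp} R. M. Karp, A characterization of the minimum cycle mean in a digraph, Discrete Math. 23 (1978) 309--311.
\bibitem{LL} C. Li, Y. Li, Minimal Ger\v sgorin tensor eigenvalue inclusion set and its numerical approximation, arXiv:1506.01471.
\bibitem{LiuLu} L. Liu, L. Lu, The $\alpha$-normal labeling method for computing the $p$-spectral radii of uniform hypergraphs, arXiv:1803.06385.
\bibitem{MS} T. S. Motzkin, E. G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, Canad. J. Math. 17 (1965) 533--540.
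\bibitem{Nik} V. Nikiforov, Analytic methods for uniform hypergraphs, Linear Algebra Appl. 457 (2014) 455--535.
\bibitem{Raz} R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763--803.
\bibitem{SDS} A. Sasaki, S. Demassey, V. Sessa, Localization of complementarity eigenvalues, arXiv:2601.15789.
\bibitem{SZS} L. Shao, X. Zhang, Y. Song, New Pareto Z-eigenvalue localization theorems for tensors with applications, arXiv:2610.00113.
\bibitem{SQ} Y. Song, L. Qi, Eigenvalue analysis of constrained minimization problem for homogeneous polynomial, J. Global Optim. 64 (2016) 563--575.
\bibitem{Varga} R. S. Varga, Ger\v sgorin and His Circles, Springer, 2004.
\bibitem{WZC} G. Wang, G. Zhou, L. Caccetta, Z-eigenvalue inclusion theorems for tensors, Discrete Contin. Dyn. Syst. Ser. B 22 (2017) 187--198.
\bibitem{Yang} P. Yang et al., Pareto Z-eigenvalue inclusion theorems for tensor eigenvalue complementarity problems, J. Inequal. Appl. (2022).
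\bibitem{Yao} H. Yao et al., Brualdi-type inclusion sets of Z-eigenvalues and $l^{k,s}$-singular values for tensors, Front. Math. China 15 (2020).
\bibitem{Zhao} J. Zhao, A tighter Z-eigenvalue localization set for tensors and its applications, arXiv:1704.03707.
\end{thebibliography}
\end{document}
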